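# Random Second-Order Cone Programs with a Positive Fraction of Curved Directions Are Well Conditioned Independently of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity system of a random second-order cone program with $n$ variables and proportionally many equality constraints. The problem is generated from a random strictly feasible pair, and the constraint matrix has independent entries whose law may be, for example, uniform or normal. Let $\nu$ count the curved directions of the cone, namely $n_i-2$ for each factor of dimension $n_i\ge3$. Suppose that $\nu$ is at least a fixed fraction of $n$. We prove that, with probability exponentially close to one, the solution is strongly regular and the Fischer-Burmeister residual gives a Lipschitz error bound around it. After a natural scaling, the moduli and the radii depend neither on $n$ nor on the number and sizes of the cones. Hence, for a polynomially bounded cost vector, $O(\log(n/\varepsilon))$ matrix-vector products suffice to reach accuracy $\varepsilon$. Conversely, if $\nu=o(n)$, as in linear programming, the constant of the error bound tends to infinity.

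## 1. Introduction

This paper concerns the second-order cone programming (SOCP) problem

$$\text{minimize } c^\top x\quad\text{subject to}\quad Ax+b=0,\quad x\in\mathcal K, \tag{1}$$

where $A\in\mathbf R^{\ell\times n}$ and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ is a product of second-order cones. Its optimality conditions form a second-order cone complementarity problem (SOCCP) in $v=(x,y,p)$:

$$x,y\in\mathcal K,\quad\langle x,y\rangle=0,\quad F(v):=(A^\top p-y+c,\ Ax+b)=0. \tag{2}$$

With the Fischer-Burmeister function $\phi_{\rm FB}$, this becomes the equation $H_{\rm FB}(v):=(\phi_{\rm FB}(x,y),F(v))=0$.

Smoothing Newton methods for such equations have been developed in [1–3], among other works. Their local analysis rests on a bound for the inverse of the Newton matrix, whose size is left unspecified. Narushima, Ogasawara, and Hayashi [1] tested their method on random instances of (1). Its average iteration count fell from 8.99 to 7.01 as $n$ grew from 20 to 1000. This suggests asking whether the conditioning of these problems deteriorates with the dimension at all.

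The existing theory does not answer this question. Nondegeneracy and strong regularity are generic [4, 5], and conditions of this kind give local linear convergence of splitting methods [6], but the constants depend on the instance. Dai et al. [7] obtained an $O(\sqrt m\log(1/\varepsilon))$ iteration bound for a smoothing Newton method, with one linear system per iteration. Amelunxen and Bürgisser [8] analyzed a condition number of Gaussian conic feasibility problems and derived $O(\sqrt n\log n)$ expected interior-point iterations. For random linear programs of the type introduced by Todd [9], the bounds in [10, 11] grow polynomially with $n$. For example, Xiong [11] bounds the final phase of a first-order method by $O(\sqrt{n\ell}\log(1/\varepsilon))$ iterations at a fixed confidence level.

We answer the question for the generator of [1]. We allow a class of entry distributions containing the uniform and normal laws, scale $A$ to have entries of variance $1/\ell$, and keep $\ell/n$ away from 0 and 1 (Assumption 1). The answer is governed by

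$$\nu:=\sum_{i=1}^m\max\{n_i-2,0\}.$$

Each of the following holds with probability exponentially close to one.

(i) If $\nu/n$ is bounded below, then $\min\{\|v-v^*\|,\sqrt n\}\le C\|H_{\rm FB}(v)\|$ for all $v$, where $v^*$ is the solution. Moreover, $v^*$ is a $C$-Lipschitz function of $(b,c)$ on a ball of radius $\sqrt n/C$. The constant $C$ is independent of $n$, $m$, and the $n_i$ (Theorem 13).

(ii) In the same case, the extragradient method converges linearly at a rate independent of the dimension. For a polynomially bounded cost vector, the total work is nearly linear in the size of $A$ (Corollary 16).

(iii) If $\nu/n\to0$, the error bound in (i) fails for every fixed $C$ (Theorem 17).

Case (i) includes every product of cones of dimension at least three, and the cones tested in [1] all have $\nu\ge0.45n$. To our knowledge, no dimension-free bound of this kind has been published, even for Gaussian matrices.

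The proof borrows several ideas. Deducing stability from an approximate solution with a small active set follows the analysis of the Lasso by Bayati and Montanari [12]. Our bound on the density of the solution is in the spirit of Wegner's estimate [13]. The use of integration by parts to identify a local field follows Chatterjee [14], and the trace identity in Lemma 10 is the equation of Marchenko and Pastur (see [15]). Smoothing and regularization were combined for the SOCCP in [3]; here they serve only as a tool of proof.

The rest of the paper proceeds as follows. Section 2 describes the model and the tools. Section 3 gives a deterministic criterion for stability. Section 4 verifies it at the solution of a smoothed system. Section 5 contains the main results.

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $z=(z^1,\dots,z^m)$ according to the blocks of $\mathcal K$. For a set $J$ of blocks, $\mathbf R^J$ is the subspace of vectors supported on $J$, and $n(J):=\sum_{i\in J}n_i$ is its *size*. We put $L:=\ker A$, and $P$, $P^\perp$ are the projections onto $L$, $L^\perp$.

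## 2. Some Preliminaries

We first recall the Jordan algebra of a second-order cone [2]. For $z=(z_1,z_2)\in\mathbf R\times\mathbf R^{n_i-1}$, the Jordan product is $z\circ z'=(z^\top z',\,z_1z_2'+z_1'z_2)$, with identity $e=(1,0)$. The spectral factorization is $z=\lambda_1s^{\{1\}}+\lambda_2s^{\{2\}}$, where

$$\lambda_j(z)=z_1+(-1)^j\|z_2\|,\qquad s^{\{j\}}=\tfrac12\bigl(1,(-1)^jz_2/\|z_2\|\bigr).$$

Any unit vector replaces $z_2/\|z_2\|$ if $z_2=0$, and $\lambda_1=\lambda_2=z$ if $n_i=1$. We have $\det z:=\lambda_1\lambda_2=z_1^2-\|z_2\|^2$ and $\|z\|^2=(\lambda_1^2+\lambda_2^2)/2$.

For $z\in\mathbf R^n$, let $z_+$ be its projection onto $\mathcal K$, and let $z_-:=(-z)_+$. Then $z=z_+-z_-$ and $\langle z_+,z_-\rangle=0$. The natural residual and the Fischer-Burmeister function are given blockwise by $\phi_{\rm NR}=x-(x-y)_+$ and $\phi_{\rm FB}=x+y-(x^2+y^2)^{1/2}$. Bi et al. [16] proved that

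$$(2-\sqrt2)\|\phi_{\rm NR}\|\le\|\phi_{\rm FB}\|\le(2+\sqrt2)\|\phi_{\rm NR}\|. \tag{3}$$

We now specify the random model, which is assumed throughout.

**Assumption 1.** A number $\alpha\in(0,1/2)$ and a random variable $\xi$ are fixed.

(A1) $\alpha n\le\ell\le(1-\alpha)n$.

(A2) $A_{rj}=\xi_{rj}/\sqrt\ell$, where the $\xi_{rj}$ are copies of $\xi$. The variable $\xi$ has mean 0, variance 1, and a bounded density. It is of the form $f(Z)$ with $f$ Lipschitz and $Z$ standard normal.

(A3) $b=-A\bar x$ and $c=\bar y-A^\top\bar p$, where $\bar p$ is arbitrary. Each $(\bar x^i)_2$ is uniform on $[-1,1]^{n_i-1}$, and $(\bar x^i)_1=\|(\bar x^i)_2\|+a_i$ with $a_i$ uniform on $(0,1]$. The vector $\bar y$ is generated in the same way, with margins $a_i'$.

(A4) All the random choices defining $A$, $\bar x$, and $\bar y$ are independent.

For uniform $\xi$, this is the generator of [1, Section 5] after rescaling, with its random choices read as uniform and independent. Note that $\|\bar x^i\|^2,\|\bar y^i\|^2\le3n_i$, and that $\bar x$ and $\bar y$ have densities at most 1.

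The letters $C,C_0,C_1$ and $\kappa,\kappa_1,\dots$ denote positive constants depending only on $\alpha$ and $\xi$. The value of $C$ may change from line to line. A subscript, as in $C_\eta$, shows additional dependence. An event holds *with overwhelming probability* if its probability is at least $1-C\exp(-n/C)$.

**Property 1.**

(a) There is $C_0\ge1$ such that the event $\Omega_0:=\{\|A\|\le C_0\}$ has probability at least $1-\exp(-n)$. Each moment of $\|A\|$ is bounded independently of $n$ [17].

(b) The triple $(\sqrt nA,\bar x,\bar y)$ is a $C$-Lipschitz function of a standard normal vector $\omega$, where $A$ is measured in $\|\cdot\|_F$. Thus the Gaussian Poincaré and concentration inequalities apply [18]. In particular, for every Borel set $\mathcal A$ of positive probability,
$$\Pr(\operatorname{dist}(\omega,\mathcal A)\ge s)\le\exp(-s^2/4)/\Pr(\mathcal A). \tag{4}$$

(c) The image of $(\xi_{rj})\in\mathbf R^{\ell n}$ under a matrix with $N$ orthonormal rows has density at most $C^N$ [19].

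(d) There is a bounded function $\tau$ with $\mathbf E\tau(\xi)=1$ such that, with $\tau_{rj}:=\tau(\xi_{rj})/\ell$,
$$\mathbf E[A_{rj}U(A)]=\mathbf E[\tau_{rj}\,\partial U/\partial A_{rj}] \tag{5}$$
whenever $U$ is continuously differentiable and $U,\nabla U$ have polynomial growth.

Part (d) follows from the Gaussian covariance formula with $\tau(\xi)=\mathbf E[f'(Z)\int_0^1f'(Z_s)\,ds\mid\xi]$. Here $(Z,Z_s)$ is a standard normal pair with correlation $s$.

## 3. Normal Map and Its Stability

This section is deterministic. Define the normal map

$$M(z):=P^\perp z_+-Pz_-,\qquad\bar M:=P^\perp\bar x-P\bar y.$$

A pair $(x,y)$ is part of a solution of (2) if and only if $(x,y)=(z_+,z_-)$ with $M(z)=\bar M$.

**Definition 1.** The *frame* of $z\in\mathbf R^n$ is the following orthonormal basis of $\mathbf R^n$, chosen as a Borel function of $z$. A block with $n_i=1$ contributes its unit vector. Any other block contributes the vectors $\sqrt2s^{\{1\}},\sqrt2s^{\{2\}}$ of $z^i$ and $n_i-2$ further vectors, called *tangential*. The $2^n$ subspaces spanned by subsets of the frame are the *$z$-subspaces*.

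Put $\mu_j=\mu_j(z^i):=\lambda_j(z^i)/\sqrt{n_i}$. For $\theta>0$, let $E_\theta(z)$ be the product of the subspaces

$$E^i_\theta(z):=\begin{cases}\mathbf R^{n_i}&\text{if }\mu_1>-\theta,\\ \mathbf Rs^{\{2\}}&\text{if }\mu_1\le-\theta<\mu_2,\\ \{0\}&\text{if }\mu_2\le-\theta.\end{cases}$$

Both $E_\theta(z)$ and $E_\theta(-z)$ are $z$-subspaces, and they contain $z_+$ and $z_-$, respectively.

**Definition 2.** Let $\theta,\gamma,\epsilon\in(0,1)$. A vector $z$ is said to be

(a) *$\theta$-thin*, if $\dim E_\theta(z)\le\ell-\theta n$ and $\dim E_\theta(-z)\le n-\ell-\theta n$;

(b) *$(\gamma,\epsilon)$-transversal*, if $\operatorname{dist}(d,L)\ge\epsilon\|d\|$ on every $z$-subspace of dimension at most $\ell-\gamma n$, and $\operatorname{dist}(d,L^\perp)\ge\epsilon\|d\|$ on every $z$-subspace of dimension at most $n-\ell-\gamma n$.

If the first inequality in (b) holds on a subspace $E$, then

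$$\epsilon\|d\|\le\operatorname{dist}(d,L)+2\operatorname{dist}(d,E)\quad\text{for all }d\in\mathbf R^n. \tag{6}$$

The same is true with $L^\perp$ in place of $L$.

The next lemma expresses the curvature of the cone.

**Lemma 3.** *Let $z\in\mathbf R^n$, $\theta,\gamma,R>0$, and $x\in\mathcal K$ with $\|x\|\le R\sqrt n$. There is a set $J$ with $n(J)\le\gamma n$ such that*
$$\operatorname{dist}(x,E_\theta(z)+\mathbf R^J)^2\le\frac{5R}{\theta\sqrt\gamma}\langle x,z_-\rangle.$$

*Proof.* Take $J:=\{i:\|x^i\|>R\sqrt{n_i/\gamma}\}$, and consider a block $i\notin J$. If $\mu_1>-\theta$, it contributes nothing to the distance. If $\mu_2\le-\theta$, then $\langle x^i,z^i_-\rangle\ge\theta\sqrt{n_i/2}\,\|x^i\|$.

In the remaining case, write $x^i=\sqrt2\,t_1s^{\{1\}}+\sqrt2\,t_2s^{\{2\}}+x'$ with $x'$ tangential. Since $x^i\in\mathcal K^{n_i}$, we have $t_1,t_2\ge0$ and $\|x'\|^2\le2t_1t_2$. Hence
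$$\operatorname{dist}(x^i,\mathbf Rs^{\{2\}})^2\le3t_1\|x^i\|,\qquad\langle x^i,z_-^i\rangle\ge\theta\sqrt{n_i/2}\,t_1.$$
Summing over the blocks gives the result. □

**Lemma 4.** *Let $0<\delta\le\theta/10$ with $\theta<1$, and let $\|z'-z\|\le\delta^2\sqrt n$. There is a set $J'$ with $n(J')\le\delta^2n$ such that, for every $J$,*
$$\operatorname{dist}(d,E_\theta(z)+\mathbf R^{J\cup J'})\le(12\delta/\theta)\|d\|\quad\text{for all }d\in E_{\theta/2}(z')+\mathbf R^J.$$
*Moreover, if $z$ is $\theta$-thin, then $z'$ is $\theta/2$-thin.*

*Proof.* Take $J':=\{i:\|z'^i-z^i\|>\delta\sqrt{n_i}\}$. For $i\notin J'$, each $\mu_j$ changes by at most $\sqrt2\delta<\theta/6$.

It suffices to treat a block $i\notin J'$ with $E^i_\theta(z)\ne\mathbf R^{n_i}$ and $E^i_{\theta/2}(z')\neq\{0\}$. Then $\mu_1(z^i)\le-\theta$ and $\mu_2(z^i)>-2\theta/3$, and both subspaces are lines. Since $\|(z^i)_2\|\ge\theta\sqrt{n_i}/6$, their unit generators differ by at most $12\delta/\theta$. This proves the inequality.

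It also shows that $\dim E_{\theta/2}(z')\le\dim E_\theta(z)+\delta^2n$. The same holds for $-z$ and $-z'$, which gives the last assertion. □

We can now state the criterion for stability.

**Proposition 5.** *For any $\theta,\epsilon\in(0,1)$ and $R>0$, there are $\rho\in(0,1)$ and $B>0$, depending only on these numbers, with the following property. If $z$ is $\theta$-thin and $(\theta/2,\epsilon)$-transversal, then*
$$\|z''-z'\|\le B\|M(z'')-M(z')\|\quad\text{whenever }\|z'-z\|\le\rho\sqrt n,\ \ \|z''\|\le R\sqrt n. \tag{7}$$

*Proof.* Put $\delta:=\epsilon\theta/48$ and $\rho:=\delta^2$. Let $d_x:=z''_+-z'_+$, $d_y:=z''_--z'_-$, and $r:=\|M(z'')-M(z')\|$. Then $\|P^\perp d_x\|,\|Pd_y\|\le r$, and hence
$$\langle z''_+,z'_-\rangle+\langle z'_+,z''_-\rangle=-\langle d_x,d_y\rangle\le2r\|z''-z'\|.$$
Both terms on the left are nonnegative.

Apply Lemma 3 to $z''_+$ and $z'$ with the parameters $\theta/2$ and $\theta/4$, and recall that $z'_+\in E_{\theta/2}(z')$. Then apply Lemma 4. We obtain a $z$-subspace $E$ of dimension at most $\ell-\theta n/2$ such that
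$$\operatorname{dist}(d_x,E)\le B'(r\|z''-z'\|)^{1/2}+(\epsilon/4)\|d_x\|,$$
where $B'$ depends only on $\theta$ and $R$. By (6),
$$(\epsilon/2)\|d_x\|\le r+2B'(r\|z''-z'\|)^{1/2}.$$
Changing the signs of $z,z',z''$ and exchanging $L$ with $L^\perp$ gives the same bound for $d_y$. Since $z''-z'=d_x-d_y$, (7) follows. □

## 4. Smoothed System and Its Properties

We construct an approximate solution that is thin and transversal. The parameters $\theta$ and $\epsilon$ must not depend on the accuracy of the approximation.

### 4.1. Smoothed System

For $\eta\in[0,1]$, let $\psi(s):=(s+\sqrt{s^2+4\eta^2})/2$, and define $\Pi$ blockwise by
$$\Pi(z)^i:=\tfrac12\bigl(z^i+((z^i)^2+4\eta^2n_ie)^{1/2}\bigr).$$
The spectral values of $\Pi(z)^i$ are $\sqrt{n_i}\,\psi(\mu_j)$. Thus $\Pi(\pm z)\in\mathcal K$ and
$$\Pi(z)-\Pi(-z)=z,\quad\langle\Pi(z),\Pi(-z)\rangle=\eta^2n,\quad\|\Pi(z)-z_+\|\le\eta\sqrt n.$$

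We consider the following system in $(z,p)$:

$$\begin{gathered}x=\Pi(z),\quad y=\Pi(-z)-\eta z,\quad u=x-\bar x,\quad w=y-\bar y,\\ Au=\eta p,\qquad w=A^\top p.\end{gathered} \tag{8}$$

For $\eta=0$, this is (2) with the multiplier shifted by $\bar p$.

Let $\eta>0$. The Jacobian $W$ of $\Pi$ is diagonal in the frame of $z$ [2]. Its eigenvalue on $s^{\{j\}}$ is $\psi'(\mu_j)$. On a tangential vector, it is the mean of $\psi'$ over $[\mu_1,\mu_2]$. Hence $O\prec W\prec I$, the map $z\mapsto y$ is a diffeomorphism, and $x$ is a function of $y$ with Jacobian $-D$, where
$$D:=W((1+\eta)I-W)^{-1},\qquad O\preceq D\preceq I/\eta.$$
We also put
$$S:=\eta I+ADA^\top,\qquad G:=A^\top S^{-1}A,\qquad\chi:=\operatorname{tr}(S^{-1})/\ell. \tag{9}$$

**Lemma 6.** *For $\eta>0$, system (8) has a unique solution, which is smooth in $A$. On $\Omega_0$, the vector $z$ and the number $\sqrt n\,\chi$ are $C_\eta$-Lipschitz functions of $\omega$.*

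*Proof.* The system reads $\Phi(p):=\eta p-A(x(\bar y+A^\top p)-\bar x)=0$, and $\nabla\Phi=S\succeq\eta I$. This gives existence, uniqueness, smoothness, and the bound $\|p\|\le\|\Phi(0)\|/\eta\le C_\eta\|A\|\sqrt n$.

For two instances in $\Omega_0$, the second marked with a tilde, strong monotonicity gives
$$\|p-\tilde p\|\le\|\tilde\Phi(p)-\Phi(p)\|/\eta\le C_\eta\|\omega-\tilde\omega\|.$$
The same bound follows for $y$ and $z$.

Next, let $s=((z^i)^2+4\eta^2n_ie)^{1/2}$. Differentiating $s\circ s$ twice gives
$$s\circ s''[d_1,d_2]=d_1\circ d_2-s'[d_1]\circ s'[d_2].$$
Multiplication by $s$ has eigenvalues at least $2\eta\sqrt{n_i}$, and $\|s'\|\le1$. Hence $\|s''\|\le C/(\eta\sqrt{n_i})$, so $W$ and $D$ are $C_\eta$-Lipschitz in $z$ for the Frobenius norm. Finally,
$$|\chi-\tilde\chi|\le\eta^{-2}\ell^{-1/2}\|S-\tilde S\|_F\le C_\eta n^{-1/2}\|\omega-\tilde\omega\|.\qquad\square$$

The solution depends on $A$. The next lemma removes this dependence at an exponential cost. From now on, $\zeta$ is a standard normal vector in $\mathbf R^n$, independent of $A$.

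**Lemma 7.** *For every $\eta\in[0,1]$, $R>0$, and Borel set $\mathcal B$,*
$$\Pr\bigl(\text{(8) has a solution with }\|z\|\le R\sqrt n\text{ and }(A,z)\in\mathcal B\bigr)\le(C_R)^n\Pr\bigl((A,\zeta)\in\mathcal B\bigr).$$

*Proof.* Write $\bar x=t+s$ and $\bar y=t-s$, and fix $A$ and $t$. For solutions corresponding to two values of $s$,
$$0\le\eta\|\Delta p\|^2=\langle\Delta x-\Delta s,\Delta y+\Delta s\rangle=\langle\Delta x,\Delta y\rangle+(1+\eta)\langle\Delta z,\Delta s\rangle-\|\Delta s\|^2.$$
Since $\Pi$ is firmly nonexpansive, $\langle\Delta x,\Delta y\rangle\le0$. Therefore $\|\Delta s\|\le2\|\Delta z\|$.

Thus the values of $s$ admitting a solution in a set $Y$ have volume at most $2^n\operatorname{vol}Y$. The pair $(t,s)$ has density at most $2^n$, and $t$ lies in a ball of volume at most $C^n$. So, given $A$, a solution lies in $Y$ with probability at most $C^n\operatorname{vol}Y$. On the ball of radius $R\sqrt n$, the density of $\zeta$ is at least $(C_R)^{-n}$. Integrating over $A$ completes the proof. □

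We call block $i$ of $z$ *$(\gamma,\vartheta)$-degenerate* if $\max_j|\mu_j|<\vartheta$, or if $n_i\le1/\gamma$ and $\min_j|\mu_j|<\vartheta$. The following estimates are strong enough to absorb the cost in Lemma 7.

**Lemma 8.** *Let $\gamma\in(0,1)$ and $\Lambda>0$. For all sufficiently small $\epsilon,\vartheta>0$, depending only on $\gamma,\Lambda,\alpha,\xi$, the following statements hold.*

(a) *For each fixed $z$, the probability that $\Omega_0$ holds and $z$ is not $(\gamma,\epsilon)$-transversal is at most $\exp(-\Lambda n)$.*

(b) *The $(\gamma,\vartheta)$-degenerate blocks of $\zeta$ have size greater than $\gamma n$ with probability at most $\exp(-\Lambda n)$.*

*In addition, $AA^\top\succeq I/C$ with overwhelming probability.*

*Proof.* (a) Fix $E$ with $\dim E\le\ell-\gamma n$. If the required inequality fails on $E$, some vector $d$ in a fixed $\epsilon$-net of its unit sphere satisfies $\|Ad\|\le2C_0\epsilon$. By Property 1(c), this has probability at most
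$$(3/\epsilon)^{\dim E}(C\epsilon)^\ell\le C^n\epsilon^{\gamma n}.$$

Now let $\dim E\le n-\ell-\gamma n$. Failure gives a unit vector of $L^\perp$ within $\epsilon$ of $E$. Hence some $p$ in an $\epsilon$-net of the unit sphere of $\mathbf R^\ell$ satisfies $\operatorname{dist}(A^\top p,E)\le2C_0\epsilon$. This has probability at most
$$(3/\epsilon)^\ell(C\epsilon)^{n-\dim E}\le C^n\epsilon^{\gamma n}.$$

A union bound over the $2^n$ subspaces proves (a). The second net estimate with $E=\{0\}$ and $\gamma=\alpha$ proves the bound on $AA^\top$.

(b) A standard normal vector in $\mathbf R^N$ has norm at most $s\sqrt N$ with probability at most $(2s)^N$. The second kind of degeneracy involves only finitely many dimensions, and its probability tends to 0 with $\vartheta$. Thus block $i$ is degenerate with probability at most $\delta^{n_i}$, where $\delta\to0$ as $\vartheta\to0$. By independence, the probability in question is at most $2^n\delta^{\gamma n}$. □

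### 4.2. Boundedness

**Proposition 9.** *There are constants $R$ and $\kappa$, depending only on $\alpha$ and $\xi$, such that the following statements hold with overwhelming probability.*

(a) *If $\|M(z)-\bar M\|\le\kappa\sqrt n$, then $\|z\|\le R\sqrt n$.*

(b) *For any given $\eta\in(0,\kappa]$, the solution of (8) satisfies*
$$\|z\|\le R\sqrt n,\qquad\|M(z)-\bar M\|\le C\eta\sqrt n,\qquad\sqrt n/C\le\|u\|,\|w\|,\|p\|\le C\sqrt n.$$

*Proof.* The laws of $\bar x$ and $\bar y$ are at most $C^n$ times that of $\zeta$. Put $\gamma=\alpha/8$. By Lemma 8(b), we may assume that the $(\gamma,\vartheta)$-degenerate blocks of $\bar y$ have size at most $\gamma n$. Any other block contributes at most a line to $E_\vartheta(-\bar y)$, and only when $n_i>1/\gamma$. Hence $\dim E_\vartheta(-\bar y)\le\alpha n/4$.

By Lemma 3, for each $x\in\mathcal K$ there is a $\bar y$-subspace $E$ with
$$\dim E\le\alpha n/2,\qquad\operatorname{dist}(x,E)^2\le C\|x\|\langle x,\bar y\rangle/\sqrt n. \tag{10}$$
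The same holds with $\bar x$ in place of $\bar y$. Both vectors are independent of $A$, so Lemma 8(a) and (6) give, for all $x,y\in\mathcal K$,
$$\|x\|+\|y\|\le C\Bigl(\operatorname{dist}(x,L)+\operatorname{dist}(y,L^\perp)+\frac{\langle x,\bar y\rangle+\langle\bar x,y\rangle}{\sqrt n}\Bigr). \tag{11}$$

(a) Take $(x,y)=(z_+,z_-)$. The two distances in (11) are at most $C\sqrt n$, and
$$\langle x,\bar y\rangle+\langle\bar x,y\rangle=\langle\bar x,\bar y\rangle-\langle x-\bar x,y-\bar y\rangle\le Cn+2\kappa\sqrt n\|z\|.$$
Thus $\|z\|\le C\sqrt n+C\kappa\|z\|$, which suffices for small $\kappa$.

(b) Put $y^0:=\Pi(-z)\in\mathcal K$. We have $\langle u,w\rangle=\eta\|p\|^2\ge0$ and $\langle x,y\rangle\le2\eta^2n$. Therefore
$$\langle x,\bar y\rangle+\langle\bar x,y^0\rangle\le Cn+C\eta\sqrt n\|z\|.$$
Also $\|p\|\le C\|w\|\le C(\sqrt n+\|z\|)$, so $\operatorname{dist}(x,L)$ and $\operatorname{dist}(y^0,L^\perp)$ are at most $C\sqrt n+C\eta\|z\|$. Applying (11) to $(x,y^0)$ bounds $\|z\|$. The other upper bounds follow from (8).

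Suppose that $\|w\|\le\kappa\sqrt n$. Then $\langle x,\bar y\rangle=\langle x,y\rangle-\langle x,w\rangle\le C\kappa n$. By (10),
$$\operatorname{dist}(\bar x,L+E)\le\operatorname{dist}(x,E)+\operatorname{dist}(u,L)\le C\sqrt{\kappa n}.$$
Given $A$ and $\bar y$, there are at most $2^n$ such subspaces $L+E$, each of codimension at least $\alpha n/2$. So this event has probability at most $C^n\kappa^{\alpha n/4}\le\exp(-n)$ for small $\kappa$.

If $\|u\|\le\kappa\sqrt n$, then $\langle\bar x,y^0\rangle\le C\kappa n$, and the same argument applies to $\operatorname{dist}(\bar y,L^\perp+E)$. Finally, $\|p\|\ge\|w\|/C_0$. □

### 4.3. Integration by Parts

In this subsection, $\eta\in(0,\kappa]$ is fixed and $n$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, but not on $\mathcal K$. With the notation (9), put $\chi_j:=\sum_r\tau_{rj}(S^{-1})_{rr}$ and
$$\begin{aligned}\Theta(A,D):={}&\|\operatorname{diag}(S^{-1})-\chi\mathbf 1\|+\|\operatorname{diag}((I+\chi D)(I-GD))-\mathbf 1\|\\&+n^{-1/2}\bigl|\operatorname{tr}(\chi D(I+\chi D)^{-1})-\ell(1-\eta\chi)\bigr|.\end{aligned}$$
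Here $\operatorname{diag}$ is the vector of diagonal entries and $\mathbf 1$ is the vector of ones. The $j$th coordinate vector is denoted by $\mathbf e_j$.

**Lemma 10.** *For every fixed symmetric matrix $D$ with $O\preceq D\preceq I/\eta$,*
$$\Pr(\Omega_0\text{ and }\Theta(A,D)>n^{1/4})\le2\exp(-n^{3/2}/C_\eta).$$

*Proof.* By the Poincaré inequality and Property 1(a), the variances of $d_1^\top S^{-1}d_2$ and $d_1^\top Gd_2$ are $O(1/n)$ for all unit vectors $d_1,d_2$. Since the rows of $A$ are exchangeable, each $(S^{-1})_{rr}$ has mean $\bar\chi:=\mathbf E\chi$. Hence $(S^{-1})_{rr}$, $\chi$, and $\chi_j$ all differ from $\bar\chi$ by $O(n^{-1/2})$ in root mean square.

For a unit vector $d$, we have $(Gd)_j=\sum_rA_{rj}(S^{-1}Ad)_r$ and
$$\frac{\partial(S^{-1}Ad)_r}{\partial A_{rj}}=(S^{-1})_{rr}((I-DG)d)_j-(S^{-1}AD\mathbf e_j)_r(S^{-1}Ad)_r.$$
Thus (5) gives
$$\mathbf E(Gd)_j=\mathbf E[\chi_j((I-DG)d)_j]+O(1/n)=\bar\chi\,((I-D\,\mathbf EG)d)_j+O(n^{-1/2}).$$
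So every row of $(I+\bar\chi D)\mathbf EG-\bar\chi I$ has norm $O(n^{-1/2})$. With $\bar G:=\bar\chi(I+\bar\chi D)^{-1}$, we get $\|\mathbf EG-\bar G\|_F=O(1)$. Together with the variance bound, this yields
$$\mathbf E\|\operatorname{diag}(U(G-\bar G)D)\|^2=O(1)\quad\text{for }U=I\text{ and }U=I+\bar\chi D.$$

Now $(I+\bar\chi D)(I-\bar GD)=I$ and $\operatorname{tr}(GD)=\ell(1-\eta\chi)$. It follows that the event $\Omega_0\cap\{\Theta\le C_\eta\}$ has probability at least $1/2$. On $\Omega_0$, the function $\Theta$ is $C_\eta$-Lipschitz in $A$ for the Frobenius norm, and hence $C_\eta n^{-1/2}$-Lipschitz in $\omega$. The result follows from (4). □

From here on, $D$, $S$, $G$, and $\chi$ are evaluated at the solution of (8). Let $\chi_0$ be a median of $\chi$. Let $\Omega_1\subset\Omega_0$ be the event on which Proposition 9(b) holds and
$$\Theta(A,D)\le n^{1/4},\qquad|\chi-\chi_0|\le n^{-1/4},\qquad\max_j\Bigl|\sum_r\tau_{rj}-1\Bigr|\le n^{-1/4}. \tag{12}$$

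The first bound in (12) is supplied by Lemmas 7 and 10, the second by Lemma 6 and (4), and the third by Hoeffding's inequality. Thus $\Omega_1$ fails with probability at most $\exp(-\sqrt n/C_\eta)$. All the integrands below are bounded by polynomials in $n$ and $\|A\|$, so the complement of $\Omega_1$ contributes $o(1)$ to their expectations.

Define
$$g:=w-\chi_0u,\qquad\sigma_j:=\sum_r\tau_{rj}p_r^2.$$
On $\Omega_1$, we have $\max_j|\chi_j-\chi_0|=O(n^{-1/4})$. We also have $|\sigma_j|\le C$, with $C$ independent of $\eta$.

**Lemma 11.** *Let $\varphi_1,\dots,\varphi_n$ be continuously differentiable functions on $\mathbf R$, possibly depending on $(\bar x,\bar y)$. Suppose that $|\varphi_j'|\le1$ and $\sum_j\varphi_j(0)^2=O(n)$. Then*
$$\mathbf E\sum_jg_j\varphi_j(g_j)=\mathbf E\sum_j\sigma_j\varphi_j'(g_j)+o(n).$$

*Proof.* Differentiate (8) with respect to $A$ in the direction $d\,\mathbf e_j^\top$, where $d\in\mathbf R^\ell$. Since $\dot u=-D\dot w$, we obtain
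$$\dot p=u_jS^{-1}d-\langle d,p\rangle S^{-1}AD\mathbf e_j,$$
$$\dot g=(I+\chi_0D)\bigl(\langle d,p\rangle(I-GD)\mathbf e_j+u_jA^\top S^{-1}d\bigr).$$

On $\Omega_1$, the first formula gives
$$\sum_r\tau_{rj}\frac{\partial p_r}{\partial A_{rj}}=\chi_ju_j+O(n^{-1/2}).$$
In the second formula, take $d_r=\tau_{rj}p_r$, so that $\|d\|=O(n^{-1/2})$. Then
$$\sum_r\tau_{rj}p_r\frac{\partial g_j}{\partial A_{rj}}=\sigma_j[(I+\chi_0D)(I-GD)]_{jj}+O(|u_j|n^{-1/2}).$$

Apply (5) to $w_j\varphi_j(g_j)=\sum_rA_{rj}p_r\varphi_j(g_j)$, conditionally on $(\bar x,\bar y)$. Subtract $\chi_0u_j\varphi_j(g_j)$ and sum over $j$. By (12) and the Cauchy-Schwarz inequality, the total error is $O(n^{3/4})$. □

### 4.4. Thinness

The following proposition is the only place where curved directions are needed. By Lemma 11, the coordinates of $g$ have the same second moment on average. Since $-\det$ has $n_i-1$ positive squares and one negative square, it has a positive mean when $n_i\ge3$. This forces many blocks of $z$ to stay away from both $\mathcal K^{n_i}$ and $-\mathcal K^{n_i}$.

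**Propositi 12.** *Suppose that $\nu\ge\alpha n$. There are $\theta_0,\eta_0>0$, depending only on $\alpha$ and $\xi$, with the following property. For each $\eta\in(0,\eta_0]$, the solution $z$ of (8) is $\theta_0$-thin with probability at least $1-C_\eta\exp(-n/C_\eta)$.*

*Proof.* We take $\eta$ small and then $n$ large. The constants $C$ and $\kappa_j$ do not depend on $\eta$.

*Step 1: moments of $g$.* Lemma 11 with $\varphi_j(s)=s$ gives $\mathbf E\|g\|^2\le Cn$. Since $\chi_0\|u\|\le\|g\|+\|w\|$, Proposition 9 gives $\chi_0\le C$.

Next, let $T\ge1$. Choose $\varphi_j$ odd and nondecreasing, zero on $[-T,T]$, and with $\varphi_j(s)\ge s/2$ for $s\ge4T$. Then
$$\mathbf E\sum_{j:|g_j|\ge4T}g_j^2\le C\sum_j\Pr(|g_j|\ge T)+o(n)\le Cn/T^2+o(n).$$

Put $\bar h:=\chi_0\bar x-\bar y$ and $h:=\chi_0x-y=\bar h-g$. The part of $h^i$ coming from $\bar h$ and from the coordinates with $|g_j|<4T$ has norm at most $(C+4T)\sqrt{n_i}$. With $T':=2(C+4T)$, we therefore have
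$$\mathbf E\sum_{i:\|h^i\|>T'\sqrt{n_i}}\|h^i\|^2\le Cn/T^2+o(n). \tag{13}$$

*Step 2: negative determinants.* For $a\in(0,1)$, let
$$J_0:=\{i:n_i\ge3,\ a_i\le a,\ a_i'\le a\}.$$
Then $\mathbf E\,n(J_0)\ge a^2\alpha n$. Define $\iota_j=-1$ on the first coordinate of each block in $J_0$, $\iota_j=1$ on its other coordinates, and $\iota_j=0$ elsewhere. Lemma 11 with $\varphi_j(s)=\iota_j(s-2\bar h_j)$ yields
$$\mathbf E\sum_{i\in J_0}(-\det h^i)=\mathbf E\sum_{i\in J_0}(-\det\bar h^i)+\mathbf E\sum_j\iota_j\sigma_j+o(n).$$

Since $\bar x^i,\bar y^i\in\mathcal K^{n_i}$, each $i\in J_0$ satisfies
$$-\det\bar h^i\ge-\chi_0^2\det\bar x^i-\det\bar y^i\ge-Can_i.$$
The signs $\iota_j$ are independent of $A$. By Hoeffding's inequality, $|\sum_j\iota_j(\tau_{rj}-1/\ell)|\le n^{-1/4}$ for all $r$, except with probability at most $\exp(-\sqrt n/C)$. On $\Omega_1$, we then have
$$\sum_j\iota_j\sigma_j=\frac{\|p\|^2}{\ell}\sum_{i\in J_0}(n_i-2)+o(n)\ge\frac{n(J_0)}C+o(n).$$
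Thus, for a small constant $a$, we get $\mathbf E\sum_{i\in J_0}(-\det h^i)\ge3\kappa_1n$.

Choose $T$ so that (13) is at most $\kappa_1n$, and let
$$J:=\{i\in J_0:\|h^i\|\le T'\sqrt{n_i},\ \det h^i<-\kappa_1n_i\}.$$
It follows that $T'^2\,\mathbf E\,n(J)\ge\kappa_1n$. Hence, for some $\kappa_2>0$,
$$\Pr(\Omega_1\text{ and }n(J)\ge\kappa_2n)\ge\kappa_2. \tag{14}$$

*Step 3: tangential eigenvalues.* Assume the event in (14). We have $\mu_j(h^i)=\Gamma(\mu_j(z^i))$, where
$$\Gamma(s):=\chi_0\psi(s)-\psi(-s)+\eta s.$$
This function is increasing and differs from $(\chi_0+\eta)s_+-(1+\eta)s_-$ by at most $C\eta$.

For $i\in J$, both $-\mu_1(h^i)$ and $\mu_2(h^i)$ lie in $[1/C,C]$. So do $-\mu_1(z^i)$ and $(\chi_0+\eta)\mu_2(z^i)$ when $\eta$ is small. Since $\|z\|\le R\sqrt n$ and $n(J)\ge\kappa_2n$, this forces $\chi_0\ge1/C$. Thus $\chi$, $-\mu_1(z^i)$, and $\mu_2(z^i)$ all lie in $[1/C,C]$. The tangential eigenvalue of $W$ in each block of $J$ then lies in $[1/C,1-1/C]$.

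Let $W_j$ be the eigenvalue of $W$ on the $j$th frame vector, and put
$$\pi_j:=\frac{\chi W_j}{\chi W_j+1+\eta-W_j}\in[0,1].$$
These are the eigenvalues of $\chi D(I+\chi D)^{-1}$. By (12),
$$\Bigl|\sum_j\pi_j-\ell\Bigr|\le C\eta n+o(n). \tag{15}$$
The blocks in $J$ have at least $\kappa_2n/3$ tangential vectors, and on these $\pi_j\in[\kappa_3,1-\kappa_3]$.

*Step 4: counting dimensions.* Fix a small $\gamma>0$. By Lemmas 7 and 8(b), there is $\vartheta\in(0,1)$, independent of $\eta$, such that the $(\gamma,\vartheta)$-degenerate blocks of $z$ have size at most $\gamma n$ with overwhelming probability. Put $\theta:=\gamma\vartheta/2$, and assume that $\eta\le\theta$.

Among the frame vectors in $E_\theta(z)$, discard those in degenerate blocks, and the nontangential ones in blocks with $n_i>1/\gamma$. At most $3\gamma n$ vectors are discarded. We claim that $W_j\ge1-\gamma$ on the others.

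A remaining nontangential vector has normalized spectral value at least $\vartheta$, so $1-W_j\le\psi'(-\vartheta)\le\eta/\vartheta$. For a remaining tangential vector, we have $\mu_1>-\theta$ and $\mu_2\ge\vartheta$. Since $1-\psi'(s)=\psi'(-s)$ is decreasing,
$$1-W_j\le\frac1{\vartheta+\theta}\int_{-\theta}^{\vartheta}\psi'(-s)\,ds\le\frac{\theta+\eta}{\vartheta}\le\gamma.$$
This proves the claim, and so $\pi_j\ge1-C\gamma$ on these vectors.

For small $\gamma$, the tangential vectors of the blocks in $J$ belong to neither $E_\theta(z)$ nor $E_\theta(-z)$. Thus (15) gives
$$\dim E_\theta(z)+\kappa_2\kappa_3n/3\le\ell+C\gamma n.$$
In the same way, $W_j\le\gamma$ on all but $3\gamma n$ frame vectors of $E_\theta(-z)$. Summing $1-\pi_j$ gives
$$\dim E_\theta(-z)+\kappa_2\kappa_3n/3\le n-\ell+C\gamma n.$$
For a small constant $\gamma$, the event that $\Omega_0$ holds and $z$ is $\theta$-thin therefore has probability at least $\kappa_2/2$.

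*Step 5: concentration.* By Lemma 6 and (4), the vector $z$ is within $(\theta/10)^2\sqrt n$ of a $\theta$-thin vector, except with probability at most $C_\eta\exp(-n/C_\eta)$. Lemma 4 completes the proof with $\theta_0=\theta/2$. □

## 5. Conditioning and Complexity

### 5.1. Dimension-Free Strong Regularity

The main theorem is obtained by combining Propositions 5, 9, and 12.

**Theorem 13.** *Suppose that Assumption 1 holds and $\nu\ge\alpha n$. There is a constant $C$, depending only on $\alpha$ and $\xi$, such that with probability at least $1-C\exp(-n/C)$, SOCCP (2) has a unique solution $v^*$ and the following statements hold.*

(a) *For every $(b',c')$ with $\|(b',c')-(b,c)\|\le\sqrt n/C$, the problem with data $(A,b',c')$ has a unique solution. This solution is a $C$-Lipschitz function of $(b',c')$.*

(b) *For every $v\in\mathbf R^{2n+\ell}$,*
$$C^{-1}\min\{\|v-v^*\|,\sqrt n\}\le\|H_{\rm FB}(v)\|\le C\|v-v^*\|. \tag{16}$$

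(c) *The function $H_{\rm FB}$ is smooth near $v^*$, and the singular values of $\nabla H_{\rm FB}(v^*)$ lie in $[1/C,C]$.*

*Proof.* (a) Let $R$ be as in Proposition 9 and $\theta_0$ as in Proposition 12. By Lemmas 7 and 8(a), there is $\epsilon$, independent of $\eta$, such that the solution $z$ of (8) is $(\theta_0/2,\epsilon)$-transversal with overwhelming probability.

Take $\rho$ and $B$ from Proposition 5 for the parameters $\theta_0$, $\epsilon$, and $R+1$. They do not depend on $\eta$. Now fix $\eta$, depending only on $\alpha$ and $\xi$, so small that Proposition 12 applies and Proposition 9 gives
$$\|M(z)-\bar M\|\le\rho\sqrt n/(3B).$$
Then (7) holds with overwhelming probability.

By (7), $M$ is injective on the closed ball $Y$ with center $z$ and radius $\rho\sqrt n$. Moreover, the image of the boundary of $Y$ is at distance at least $\rho\sqrt n/B$ from $M(z)$. By invariance of domain, $M(Y)$ contains the open ball of that radius around $M(z)$.

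Hence every $M'$ with $\|M'-\bar M\|\le\min\{\kappa,\rho/(3B)\}\sqrt n$ has a preimage in $Y$. All its preimages have norm at most $R\sqrt n$ by Proposition 9(a). So (7) shows that the preimage is unique and is $B$-Lipschitz in $M'$.

The solutions for the data $(b',c')$ are given by
$$M(z')=-A^\top(AA^\top)^{-1}b'-Pc',\quad(x,y)=(z'_+,z'_-),\quad p=(AA^\top)^{-1}A(y-c').$$
Since the singular values of $A$ lie in $[1/C,C_0]$, assertion (a) follows.

(b) The upper bound follows from (3) and the Lipschitz continuity of $\phi_{\rm NR}$ and $F$. For the lower bound, let $v=(x,y,p)$ and put $v':=((x-y)_+,(x-y)_-,p)$. Then $\|v-v'\|=\sqrt2\|\phi_{\rm NR}(x,y)\|$, so (3) gives
$$\|v-v'\|+\|F(v')\|\le C\|H_{\rm FB}(v)\|.$$
The triple $v'$ solves the problem with $(c',b')=(c,b)-F(v')$. If $\|H_{\rm FB}(v)\|$ is at most a small multiple of $\sqrt n$, part (a) gives $\|v'-v^*\|\le C\|F(v')\|$. Otherwise, the lower bound is immediate.

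(c) Apply Lemma 7 with $\eta=0$ to the null set of vectors having a zero spectral value. Outside an event of probability zero, $x^*-y^*$ is not such a vector. Then $(x^*)^2+(y^*)^2=(x^*-y^*)^2\in\operatorname{int}\mathcal K$, so $H_{\rm FB}$ is smooth near $v^*$. Differentiating (16) at $v^*$ gives the bounds. □

**Remark 14.** The minimum in (16) cannot be replaced by $\|v-v^*\|$. By separation, $\mathcal K$ contains a nonzero vector $d\in L$ or a nonzero vector $A^\top p$. The function $H_{\rm FB}$ is then constant on the ray generated by $(d,0,0)$ or by $(0,A^\top p,p)$.

### 5.2. Nearly Linear-Time Solution

Error bounds are known to yield linear convergence of the extragradient method [20]. We check that the rate inherits the dimension-free constant.

**Algorithm 15.**

*Step 0.* Put $\beta:=1/(2C_0)$ and choose an integer $k_0$. Starting from $p=0$, repeat $p:=p-\beta^2A(A^\top p+c)$ for $k_0$ iterations. Set $x:=0$ and $k:=0$.

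*Step 1.* Set $v^{(k)}:=(x,A^\top p+c,p)$.

*Step 2.* Compute $\tilde x:=(x-\beta(A^\top p+c))_+$ and $\tilde p:=p+\beta(Ax+b)$.

*Step 3.* Update $x:=(x-\beta(A^\top\tilde p+c))_+$ and $p:=p+\beta(A\tilde x+b)$. Increase $k$ by one and return to Step 1.

**Corollary 16.** *Under the assumptions of Theorem 13, let $k_0=\lceil C_1\log(2+\|c\|/\sqrt n)\rceil$ with a suitable constant $C_1$. With overwhelming probability,*
$$\|v^{(k)}-v^*\|\le C\sqrt n\,(1-1/C)^k\quad\text{for all }k\ge0.$$
*Thus, for $\varepsilon\in(0,1/2)$, a point with $\|v-v^*\|\le\varepsilon\sqrt n$ is found with*
$$O\bigl(\log(1/\varepsilon)+\log(2+\|c\|/\sqrt n)\bigr)$$
*multiplications by $A$ or $A^\top$ and projections onto $\mathcal K$.*

*Proof.* Step 0 is gradient descent on a quadratic function of condition number at most $C$. Its minimizer is $-(AA^\top)^{-1}Ac$, which has norm at most $C\|c\|$ and is within $C\sqrt n$ of $p^*$. Writing $q=(x,p)$, we thus have $\|q-q^*\|\le C\sqrt n$ after Step 0.

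Steps 2 and 3 form the extragradient iteration on $\mathcal K\times\mathbf R^\ell$ for the monotone map $q\mapsto(A^\top p+c,-Ax-b)$, which is $C_0$-Lipschitz. Its standard estimate [21, Section 12.1] is
$$\|q^+-q^*\|^2\le\|q-q^*\|^2-(1-\beta^2C_0^2)\|q-\tilde q\|^2.$$
In particular, $\|q-q^*\|\le C\sqrt n$ throughout. Since $\beta\le1$, we have
$$\|q-\tilde q\|\ge\beta\,\|(\phi_{\rm NR}(x,A^\top p+c),\,Ax+b)\|\ge\|q-q^*\|/C,$$
where the last inequality uses (3) and (16). The two displays give the result. □

### 5.3. Necessity of Curved Directions

Finally, we show that the hypothesis on $\nu$ is also necessary.

**Theorem 17.** *Suppose that Assumption 1 holds, with no restriction on $\nu$. With overwhelming probability, every solution $v^*$ of (2) satisfies*
$$\liminf_{v\to v^*}\frac{\|H_{\rm FB}(v)\|}{\|v-v^*\|}\le C\Bigl(\frac\nu n+\frac1{\sqrt n}\Bigr)^{1/2}.$$

*Proof.* The ratio is at most $C$ on $\Omega_0$, so we may assume that $3\nu\le\ell/2$ and that $n$ is large. The blocks with $n_i\ge3$ have size at most $3\nu$. The other blocks form an orthant with respect to a fixed orthonormal basis.

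Consider the finitely many subspaces $E'$ of dimension less than $\ell$ that are spanned by the blocks with $n_i\ge3$ and some rays of this orthant. Almost surely, $\bar x\notin L+E'$ for all of them. Since $x^*-\bar x\in L$, at least $\ell-3\nu$ orthant coordinates of $x^*$ are positive.

Let $E$ be spanned by exactly $\ell-3\nu$ of the corresponding rays. For $d\in E$ and small $s$, the vector $x^*+sd$ lies in $\mathcal K$ and is orthogonal to $y^*$. Hence
$$\|H_{\rm FB}(x^*+sd,y^*,p^*)\|=|s|\,\|Ad\|.$$
It remains to find a unit vector $d\in E$ with $\|Ad\|\le\delta$, where $\delta^2:=C_1(\nu/n+n^{-1/2})$ and $C_1$ is large.

Fix one of the at most $2^n$ possible subspaces $E$. It has an orthonormal basis with disjoint supports, and the images of these vectors under $A$ are independent. If no such $d$ exists, each image is at distance at least $\delta$ from the span of its predecessors.

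For each of the last $N:=\lceil\sqrt n\rceil$ images, that span then has codimension at most $3\nu+N$. The conditional mean of the distance is therefore at most $((3\nu+N)/\ell)^{1/2}\le\delta/2$. By Gaussian concentration, all $N$ distances are at least $\delta$ with probability at most
$$\exp(-N\delta^2n/C)\le\exp(-2n).$$
A union bound over $E$ completes the proof. □

## 6. Conclusion

Under Assumption 1, the Fischer-Burmeister system of a random SOCP has a dimension-free error bound with high probability exactly when the curved directions form a positive fraction of all directions. In that case, the Newton matrix at the solution has a bounded condition number, and the problem can be solved in nearly linear time for a polynomially bounded cost vector. This gives a structural reason for the insensitivity to dimension observed in [1]. We have not bounded the number of iterations of the particular algorithm in [1] from an arbitrary starting point, and our constants are not explicit. Discrete entry distributions are not covered.
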